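# Parameterized Complexity of CTL with Fixed Points: Linear Time, but Only Non-Uniformly

Claude

*Autonomous unpublished manuscript*

**Abstract.** To study CTL satisfiability, Lück, Meier, and Schindler generalized Courcelle's theorem to computable families of MSO formulas. We show that a standard temporal satisfiability problem is described by a family of MSO formulas, but by no computable one. The logic is CTL with fixed point operators, i.e., the modal μ-calculus, with conjunctions and disjunctions of unbounded fan-in. The parameter is the treedepth or the vertex integrity of the formula. For each fixed parameter value $k$, satisfiability is MSO-definable and decidable in linear time. For large $k$, however, every program that decides it even in time $2^{o(n)}$ is longer than the $k$-th busy beaver number. So the problem is in EXPTIME and non-uniformly fixed-parameter tractable, yet no single algorithm is polynomial for every fixed $k$. The lower bound is unconditional and uses only AX, AG, and one least fixed point.

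## 1 Introduction

Computation tree logic CTL, due to Clarke and Emerson [9], is one of the basic specification languages of program verification. Its operators beyond the next-step operators are simple fixed points, and admitting arbitrary fixed points yields Kozen's modal μ-calculus [15]. Satisfiability is EXPTIME-complete for both logics (see [13]). It is therefore natural to look for structural restrictions on formulas that make the problem easier.

Parameterized complexity offers two notions of success for this search [12]. A problem is *fixed-parameter tractable* (FPT) if one algorithm solves it in time $f(k)\cdot n^{O(1)}$ for a computable $f$. It is *non-uniformly* FPT if each parameter value $k$ has its own algorithm, all with the same polynomial exponent. The same distinction appears in the generalization of Courcelle's theorem by Lück, Meier, and Schindler [18, Thm. 2]. There the MSO formula describing the problem may depend on the parameter, provided that the family of formulas is *uniform*, i.e., computable. For a decidable logic this proviso looks like a formality, since one expects to be able to write the formulas down if they exist. We ask whether this expectation is right.

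> *Can a decidable temporal satisfiability problem meet all hypotheses of the generalized Courcelle theorem except uniformity, and fail to be fixed-parameter tractable?*

In this work we show that it can, and that adding one least fixed point to CTL suffices. We represent formulas by syntax structures as in [18], allow $\land$ and $\lor$ to have any number of arguments, and parameterize by treedepth or vertex integrity. Both parameters bound pathwidth and temporal depth. For each value $k$, some MSO formula defines satisfiability, and a linear time algorithm exists. But for large $k$ the formula and the algorithm must have at least busy beaver length, up to a constant factor. Every shorter program needs exponential time. No complexity assumption is involved. Under the more restrictive parameter vertex cover number the phenomenon disappears (Fig. 1).

| Parameter | Linear time for each fixed value | One algorithm, polynomial for every fixed value |
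|---|---|---|
| vertex cover number | yes | yes (FPT) |
| vertex integrity | yes | no |
| treedepth | yes | no |

**Fig. 1.** Satisfiability of CTL with fixed points and unbounded fan-in (see Theorem 1).

*Related work.* Structural parameters were studied for modal satisfiability by Praveen [23], and for temporal satisfiability in [17–19]. The fragments classified in [18, 19] are FPT or W[1]-hard. Achilleos, Lampis, and Mitsou [1] proved a conditional non-elementary parameter dependence for modal satisfiability.

Non-uniform algorithms typically come from well-quasi-orders, following Fellows and Langston [14]. Ours adapts Ding's argument for graphs without long paths [11] to locally surjective homomorphisms (see [4] for algorithms for these maps).

Uniform and non-uniform tractability are known to differ on problems constructed for that purpose [12]. The closest earlier work concerns the parameterized halting problem studied by Chen and Flum [7]. It is non-uniformly FPT, and whether one algorithm is polynomial on all its slices is open [8]. They also consider a deterministic variant with an exponential time bound, to which diagonalization applies. Our Lemma 9 refines an argument of that kind. In these problems the parameter is the size of a machine, and slice $k$ has a fast program of length $2^{O(k)}$, which lists the machines that accept at all. No computable bound of this sort holds for our problem. We know of no earlier case in which a standard decidable problem under a standard structural parameter separates the two notions.

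Non-recursive trade-offs for program size go back to Blum [2]. Restarting a faulty simulation until it becomes exact is an idea known from lossy counter machines [20].

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $|z|_\sigma$ for the number of occurrences of the letter $\sigma$ in the word $z$.

### 2.1 Complexity Theory

Fix a usual programming language for deterministic random access machines. Programs are binary strings, and ill-formed programs never halt. We need two properties of the language.

- A Turing machine can simulate $t$ steps of a program $P$ on input $x$ in time polynomial in $|P|+|x|+t$.
- A string $y$ can be hard-wired into a program at the cost of $O(|y|)$ additional bits.

The *busy beaver number* $\mathrm{BB}(k)$ is the largest running time of a program of length at most $k$ that halts on the empty input. It eventually exceeds every computable function. Any function that bounds it from above for all large $k$ computes the halting problem.

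The class $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ equals alternating linear space [5].

### 2.2 Treedepth and Vertex Integrity

Our structures are finite and have only unary and binary relations. Graph notions refer to the underlying undirected graph.

An *elimination tree* of a connected structure is a rooted tree on its universe in which every edge joins an element to one of its ancestors. The *treedepth* $\mathrm{tdp}$ is the least number of levels of such a tree. The *vertex integrity* $\mathrm{vi}$ is the minimum, over all sets $S$ of elements, of $|S|$ plus the size of a largest component left after deleting $S$. With pathwidth $\mathrm{pw}$ and vertex cover number $\mathrm{vc}$ we have
$$\mathrm{pw}+1\le\mathrm{tdp}\le\mathrm{vi}\le\mathrm{vc}+1 .$$

We use Courcelle's theorem in the following form [3, 10]. One algorithm decides $\mathcal A\models\theta$, for structures $\mathcal A$ and MSO sentences $\theta$, in time $f(|\theta|,\mathrm{tw}(\mathcal A))\cdot|\mathcal A|$ with $f$ computable.

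We also use the following standard facts about *better-quasi-orders* (bqos) [21, 22].

- **(B1)** Finite quasi-orders are bqos. Every infinite sequence $x_1,x_2,\dots$ in a bqo has indices $i<j$ with $x_i\le x_j$.
- **(B2)** Finite products of bqos are bqos. If $Q$ is a bqo, so are the finite sequences over $Q$ under Higman's embedding order. So is the power set of $Q$, where $A\le B$ if every element of $A$ is below an element of $B$.
- **(B3)** A quasi-order is a bqo if it has a map $f$ into a bqo such that $f(x)\le f(y)$ implies $x\le y$.

### 2.3 Logic

Formulas of $\mu\mathrm{CTL}$ are built from $\top$, propositions, and fixed point variables. The constructors are $\lnot$, conjunction and disjunction of any positive arity, the CTL-operators, and $\mu X.\varphi$, where $X$ occurs in $\varphi$ only under an even number of negations. In an input formula all variables are bound, and different binders use different variables. The symbols $\bot,\to,\leftrightarrow$ are abbreviations. The size $|\varphi|$ is the number of nodes of the syntax tree.

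As in [18], Kripke structures are finite and have a total successor relation. Finiteness does not affect satisfiability [16]. The CTL-operators have their usual meaning. In particular, $\mathsf{AX}\varphi$ holds at a world if $\varphi$ holds at all successors, and $\mathsf{AG}\varphi$ holds if $\varphi$ holds at all reachable worlds, including the present one. The formula $\mu X.\varphi$ denotes the least fixed point of the monotone map on sets of worlds defined by $\varphi$.

Let $\mu_1\mathrm{CTL}$ be the set of formulas with a single binder $\mu$ and no CTL-operators other than $\mathsf{AX}$ and $\mathsf{AG}$. There we write $\mathsf{EX}$ for $\lnot\mathsf{AX}\lnot$ and $\mathsf{EF}$ for $\lnot\mathsf{AG}\lnot$. The satisfiability problem $\mu\mathrm{CTL}$-SAT is in EXPTIME [13].

A *bottom component* of a Kripke structure is a nonempty, strongly connected set of worlds that is closed under successors. Every world can reach one.

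## 3 Parameterized Complexity of μCTL-SAT

We represent a formula $\varphi$ by a structure $\mathcal A_\varphi$. Its universe is the set of nodes of the syntax tree, where leaves carrying the same proposition or the same variable are merged. The relations are as follows.

- Unary predicates mark the root and give the kind of each element: proposition, variable, $\top$, $\lnot$, $\land$, $\lor$, $\mu$, or a particular CTL-operator. Names of propositions and variables are not recorded.
- $\mathrm{arg}(x,y)$ holds if $y$ is an argument of $x$. For the second argument of an until operator we use $\mathrm{arg}'(x,y)$ instead.
- $\mathrm{bind}(x,y)$ holds if $x$ is a variable and $y$ is its binder.

We assume that the propositions and variables of an input are numbered consecutively, so that $\mathcal A_\varphi$ is obtained in linear time. A parameter of $\varphi$ means that parameter of $\mathcal A_\varphi$.

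Paths in a graph of treedepth $k$ have fewer than $2^k$ vertices, so treedepth bounds temporal depth. This also explains the unbounded fan-in: with binary connectives, treedepth would bound the size of the formula.

An MSO sentence $\theta$ *defines satisfiability* on a class of formulas if, for every $\varphi$ in the class, $\mathcal A_\varphi\models\theta$ holds exactly when $\varphi$ is satisfiable. Our results are collected in the next theorem.

**Theorem 1.** *Let $\kappa$ be treedepth or vertex integrity.*

1. *For every $k$, satisfiability of $\mu\mathrm{CTL}$-formulas with $\kappa\le k$ is defined by an MSO sentence $\theta_k$ and is decidable in linear time. The family $(\theta_k)$ can be computed with an oracle for the halting problem.*
2. *$\mu\mathrm{CTL}$-SAT parameterized by vertex cover number is in FPT.*
3. *There is an $\varepsilon>0$ such that the following holds for all sufficiently large $k$. Every program of length at most $\mathrm{BB}(k)$ that decides satisfiability of the $\mu_1\mathrm{CTL}$-formulas with $\kappa\le k$ takes more than $2^{\varepsilon|\varphi|}$ steps on infinitely many such formulas $\varphi$.*
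4. *If MSO sentences $\theta_k$ define satisfiability on the classes in (3), then $|\theta_k|=\Omega(\mathrm{BB}(k))$, and the family $(\theta_k)$ computes the halting problem.*

*Proof.* Since $\mathrm{tdp}\le\mathrm{vi}$, it suffices to prove (1) for treedepth, and (3) and (4) for vertex integrity. The four parts are then Corollary 4, Lemma 5, Lemma 9, and Corollary 10. ∎

Treedepth bounds treewidth and is fpt-computable [24]. So by (1), $\mu\mathrm{CTL}$-SAT parameterized by treedepth meets every hypothesis of [18, Thm. 2] except uniformity. By (3), the conclusion of that theorem fails: any fixed algorithm is shorter than $\mathrm{BB}(k)$ for large $k$, and hence needs exponential time on formulas of some fixed treedepth.

### A Non-Uniform Family of MSO Formulas

The idea is to identify propositions and then drop repeated arguments of $\land$ and $\lor$. If the result is satisfiable, so was the original formula.

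For a binary relation $R$ put $R(x)=\{y\mid (x,y)\in R\}$. A *fold* from $\mathcal A$ to $\mathcal B$ is a map $h$ between the universes such that, for every element $x$,

- $x$ and $h(x)$ satisfy the same unary predicates, and
- $h(R^{\mathcal A}(x))=R^{\mathcal B}(h(x))$ for every binary relation $R$.

**Lemma 2.** *If $\mathcal A_\varphi$ folds to $\mathcal A_\psi$ and $\psi$ is satisfiable, then $\varphi$ is satisfiable.*

*Proof.* Let $h$ be the fold, and fix the worlds and the successor relation of a model of $\psi$. An assignment $\rho$ of sets of worlds to the propositions and variables of $\psi$ gives an assignment $\rho\circ h$ for $\varphi$. We show by induction on the subformula $x$ of $\varphi$ that, for all $\rho$,
$$[\![x]\!]_{\rho\circ h}=[\![h(x)]\!]_\rho .$$
Since $h$ maps the root to the root, this proves the lemma.

The claim is immediate for leaves. For Boolean connectives and CTL-operators it follows from the definition of a fold, because the value of a conjunction or disjunction depends only on the set of values of its arguments.

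Let $x=\mu X.y$, so that $h(x)=\mu Y.h(y)$ for some $Y$. Let $Z$ be a variable that is free in $y$, and let $x'$ be its binder. Then $h(Z)$ is bound by $h(x')$. If $Z=X$, this gives $h(Z)=Y$. Otherwise $x'$ is a proper ancestor of $x$ in the syntax tree. Then $h(x')$ is a proper ancestor of $h(x)$, and $h(Z)\ne Y$.

Thus, for every set $S$ of worlds, $\rho[Y\mapsto S]\circ h$ and $(\rho\circ h)[X\mapsto S]$ agree on all propositions and on the free variables of $y$. By induction, $x$ and $h(x)$ are least fixed points of the same map. ∎

**Lemma 3.** *For every infinite sequence $\varphi_1,\varphi_2,\dots$ of formulas of treedepth at most $k$, there are $i<j$ such that $\mathcal A_{\varphi_j}$ folds to $\mathcal A_{\varphi_i}$.*

*Proof.* Choose for each structure an elimination tree with at most $k$ levels. If $x_1,\dots,x_r=x$ is the path from its root to $x$, label $x$ with the substructure induced on $x_1,\dots,x_r$, renamed to have universe $[r]$. Only finitely many labels occur.

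Let $\mathcal T_m$ be the set of finite rooted trees with these labels and at most $m$ levels. Write $T_y$ for the subtree of $T$ at $y$. Define $S\preceq T$ recursively by two conditions:

- the roots have the same label, and
- there is a surjection $g$ from the children of the root of $T$ onto the children of the root of $S$ with $S_{g(y)}\preceq T_y$ for all $y$.

This is a quasi-order. We show by induction that it is a bqo on $\mathcal T_m$. The set $\mathcal T_1$ is finite. For $m>1$, assign to $T\in\mathcal T_m$ the triple consisting of its root label, a list of its immediate subtrees, and the downward closed set
$$I(T)=\{U\in\mathcal T_{m-1}\mid T_y\not\preceq U\text{ for every child }y\text{ of the root}\}.$$
By (B2), these triples lie in a bqo.

Suppose that the triple of $S$ is below that of $T$. Then the root labels agree, and there is an injection $\iota$ from the children of the root of $S$ to those of $T$ with $S_x\preceq T_{\iota(x)}$. Moreover $I(S)\subseteq I(T)$, because $I(T)$ is downward closed. An immediate subtree $T_y$ is not in $I(T)$ and hence not in $I(S)$. So $S_x\preceq T_y$ for some child $x$. Therefore $\iota^{-1}$ extends to a surjection witnessing $S\preceq T$, and (B3) completes the induction.

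By (B1), there are $i<j$ such that the tree $S$ of $\varphi_i$ and the tree $T$ of $\varphi_j$ satisfy $S\preceq T$. The witnessing surjections combine to a label-preserving map $h\colon T\to S$ that sends the children of each $x$ onto the children of $h(x)$. It thus sends the ancestors of $x$ onto the ancestors of $h(x)$, and the descendants of $x$ onto the descendants of $h(x)$. Every pair in a binary relation consists of an element and one of its ancestors, and is recorded in the label of the lower one. Hence $h$ is a fold. ∎

**Corollary 4.** *For every $k$, satisfiability of formulas of treedepth at most $k$ is defined by an MSO sentence $\theta_k$ and is decidable in linear time. The map $k\mapsto\theta_k$ is computable relative to the halting problem.*

*Proof.* Start with $F=\emptyset$. As long as some satisfiable formula of treedepth at most $k$ folds to no member of $F$, add such a formula to $F$. By Lemma 3 this process stops. The loop condition is recursively enumerable, since satisfiability is decidable. So an oracle for the halting problem suffices to run the process.

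By Lemma 2, a formula of treedepth at most $k$ is satisfiable if and only if it folds to a member of the final set $F$. For a fixed $\psi$, the existence of a fold to $\mathcal A_\psi$ is expressible in MSO: quantify one set $h^{-1}(v)$ for each element $v$ of $\mathcal A_\psi$, and state the two conditions in first-order logic. Let $\theta_k$ be the disjunction of these sentences over $\psi\in F$, and apply Courcelle's theorem. ∎

For vertex cover number an explicit reduction is available.

**Lemma 5.** *$\mu\mathrm{CTL}$-SAT parameterized by vertex cover number is in FPT.*

*Proof.* Compute a vertex cover $C$ of $\mathcal A_\varphi$ with $|C|\le 2\,\mathrm{vc}(\varphi)$. Call two elements outside $C$ *twins* if they satisfy the same unary predicates and are related in the same way to each element of $C$. There are $2^{O(|C|)}$ twin classes. Distinct twins have the same parents, and these must be conjunctions or disjunctions. Distinct variables are never twins, since their binders differ.

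If two twins are not propositions, they are equivalent arguments of the same conjunction or disjunction, and we delete one of them.

If $p,q,r$ are three twin propositions, we delete all occurrences of $r$. A model of the new formula gives one of the old by interpreting $r$ as $p$. A model of the old formula gives one of the new by reinterpreting $p$ as $p\land q\land r$ and $q$ as $p\lor q\lor r$.

After these deletions and the removal of repeated arguments, the formula has size $2^{O(|C|)}$. Any decision procedure can now be applied. ∎

### Intractability for Short Programs

We will simulate space-bounded machines. The usual encodings connect each tape cell to its neighbour and thus have unbounded treedepth. We can afford only an *unordered* collection of small gadgets $i\in[N]$, which communicate through global propositions. The fixed point will force every model to put these gadgets in order.

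For propositions $d_1,\dots,d_N$, let $D(v)$ be the set of those $i$ for which $d_i$ holds at the world $v$. Put
$$\mathit{chain}:=\mu X.\bigwedge_{i=1}^N\bigl(d_i\lor\mathsf{AG}(d_i\to X)\bigr).$$

**Lemma 6.** *If the sets $D(v)$ of a Kripke structure form a chain under inclusion, then $\mathit{chain}$ holds at every world. Conversely, if $\mathit{chain}$ holds throughout a bottom component $B$, then the sets $D(v)$ with $v\in B$ form a chain.*

*Proof.* Write $u\rightsquigarrow v$ if $v$ is reachable from $u$ and $D(v)\not\subseteq D(u)$. The body of the fixed point holds at $u$ exactly when all $v$ with $u\rightsquigarrow v$ belong to $X$. So $\mathit{chain}$ holds at $u$ exactly when no infinite $\rightsquigarrow$-sequence starts at $u$.

If all sets $D(v)$ are comparable, each $\rightsquigarrow$-step strictly enlarges $D$, so no infinite sequence exists. If $u,v\in B$ have incomparable sets, then $u\rightsquigarrow v\rightsquigarrow u\rightsquigarrow\cdots$ is an infinite sequence. ∎

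We use alternating machines whose head circles around the tape. A *rotating machine* $M$ over $\Sigma$ has a tape alphabet $\Gamma\supseteq\Sigma$, a state set $Q=Q_\exists\uplus Q_\forall\uplus\{q_{\rm acc},q_{\rm rej}\}$, an initial state $q_0$, and a transition function
$$\delta\colon(Q_\exists\cup Q_\forall)\times\Gamma\times\{0,1\}\to\Gamma\times Q\times Q .$$
A configuration is a triple $(q,y,j)$ with $y\in\Gamma^\ell$ and $j\in[\ell]$. The initial configuration on input $z$ is $(q_0,z,1)$. Let $e=1$ if $j=\ell$, and $e=0$ otherwise. If $\delta(q,y_j,e)=(\sigma',q',q'')$, the machine writes $\sigma'$, moves to the cyclically next cell, and enters $q'$ or $q''$.

A configuration is *accepting* in the usual sense of alternation. We say that $M$ *decides* $L\subseteq\Sigma^+$ if it accepts exactly the words in $L$, all computation paths on all inputs halt, and $q_{\rm acc}$ occurs on them only with the head on the last cell.

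Every $L\subseteq\Sigma^+$ in $\mathrm E$ is decided by a rotating machine. Take an alternating linear space machine for $L$ with one tape and binary branching. Add a clock so that all paths halt, and use tracks so that only the input cells are needed. To simulate a left move, mark the current cell, go around the tape, and guess existentially which cell precedes the mark. Reject if the guess is wrong or is never made. The same device marks the cyclic predecessor of the last cell, from which $q_{\rm acc}$ is entered.

Now let $M$ be any rotating machine, let $z=z_1\cdots z_N\in\Sigma^+$, and let $w$ be a nonempty proper prefix of $z$. We define a formula $\varphi_M(w,z)$ in Fig. 2. Its propositions are the following.

- The *global* propositions are the states $q\in Q$, the propositions $r_\sigma$ (the head reads $\sigma$), $o$ (the head position is odd), $\mathit{end}$, and $\mathit{init}$.
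- Gadget $i$ has the propositions $d_i$ (already passed in this round), $h_i$ (under the head), $o_i$ (its *colour*), and $t_i^\sigma$ (it carries $\sigma$).

The formula $\mathit{one}(\cdots)$ says that exactly one of the listed propositions holds. We write $[q,\sigma,1]$ for $q\land r_\sigma\land\mathit{end}$ and $[q,\sigma,0]$ for $q\land r_\sigma\land\lnot\mathit{end}$. The formula $\mathit{write}_{\sigma'}$ is the disjunction of all $[q,\sigma,e]$ on which $\delta$ writes $\sigma'$, or $\bot$ if there are none. The connective $\circ_q$ is $\lor$ for $q\in Q_\exists$ and $\land$ for $q\in Q_\forall$.

$$
\begin{aligned}
\mathit{sweep}:={}&\Bigl(\bigvee_{i=1}^N h_i\Bigr)\land(\lnot\mathit{end}\land o\to\mathsf{AX}\lnot o)\land(\lnot\mathit{end}\land\lnot o\to\mathsf{AX}\,o)\\[3pt]
\mathit{move}_i:={}&\bigl(h_i\to\lnot d_i\land(o_i\leftrightarrow o)\bigr)\land(o_i\to\mathsf{AX}\,o_i)\\
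&\land\bigl(\mathit{end}\to(d_i\lor h_i)\land\mathsf{AX}\lnot d_i\bigr)\\
&\land\bigl(\lnot\mathit{end}\land(d_i\lor h_i)\to\mathsf{AX}\,d_i\bigr)\land\bigl(\lnot(d_i\lor h_i)\to\mathsf{AX}\lnot d_i\bigr)\\[3pt]
\mathit{tape}_i:={}&\mathit{one}(t_i^\sigma:\sigma\in\Gamma)\land\bigwedge_{\sigma\in\Gamma}\Bigl[(h_i\land t_i^\sigma\to r_\sigma)\land(h_i\land\mathit{write}_\sigma\to\mathsf{AX}\,t_i^\sigma)\\
&\qquad\qquad\qquad\qquad\qquad\land(\lnot h_i\land\lnot q_{\rm acc}\land t_i^\sigma\to\mathsf{AX}\,t_i^\sigma)\Bigr]\\[3pt]
\mathit{control}:={}&\mathit{one}(Q)\land\mathit{one}(r_\sigma:\sigma\in\Gamma)\land\lnot q_{\rm rej}\land(q_{\rm acc}\to\mathit{end})\\
&\land\bigwedge_{\delta(q,\sigma,e)=(\sigma',q',q'')}\bigl([q,\sigma,e]\to(\mathsf{EX}\,q'\circ_q\mathsf{EX}\,q'')\bigr)\\[3pt]
\mathit{prefix}_j:={}&r_{w_j}\land\lnot\mathit{end}\land\mathsf{AX}\,\mathit{prefix}_{j+1}\quad(j\le|w|),\qquad\mathit{prefix}_{|w|+1}:=\top\\[3pt]
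\mathit{start}:={}&\mathsf{EF}\,\mathit{init}\land(\mathit{init}\to q_0\land\mathit{prefix}_1)\\[3pt]
\mathit{input}_i:={}&\mathit{init}\to\lnot d_i\land t_i^{z_i}\\[3pt]
\varphi_M(w,z):={}&\mathsf{AG}\Bigl(\mathit{chain}\land\mathit{sweep}\land\mathit{control}\land\mathit{start}\land\bigwedge_{i=1}^N(\mathit{move}_i\land\mathit{tape}_i\land\mathit{input}_i)\Bigr)
\end{aligned}
$$

**Fig. 2.** Simulating a rotating machine in $\mu_1\mathrm{CTL}$. Implication binds weakest.

A model may order the gadgets as it likes, and it may let several of them act as one cell. The next lemma shows that within a bottom component it cannot revise these choices.

Let $H(v)$ be the set of those $i$ for which $h_i$ holds at $v$.

**Lemma 7.** *Let $B$ be a bottom component reachable from a world that satisfies $\varphi_M(w,z)$. Then $[N]$ has a partition into nonempty sets $C_1,\dots,C_\ell$ such that every $v\in B$ has a position $j\in[\ell]$ with*
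$$D(v)=C_1\cup\dots\cup C_{j-1}\quad\text{and}\quad H(v)=C_j .$$
*Moreover, $\mathit{end}$ holds at $v$ if and only if $j=\ell$, and every successor of $v$ has the cyclically next position.*

*Proof.* All conjuncts under the outer $\mathsf{AG}$ hold throughout $B$. Since $B$ is strongly connected and $o_i\to\mathsf{AX}\,o_i$ holds, the colour of each $i$ is constant on $B$. The formulas $\mathit{sweep}$ and $\mathit{move}_i$ give the following for each $v\in B$ and each successor $v'$ of $v$.

- **(a)** $H(v)$ is nonempty, disjoint from $D(v)$, and of a single colour.
- **(b)** If $\mathit{end}$ holds at $v$, then $D(v)\cup H(v)=[N]$ and $D(v')=\emptyset$.
- **(c)** Otherwise $D(v')=D(v)\cup H(v)$, and $H(v')$ has the colour opposite to that of $H(v)$. In this case $D(v)\cup H(v)\ne[N]$, by (a) applied to $v'$.

By Lemma 6, (b), and (c), the sets $D(v)\cup H(v)$ with $v\in B$ form a chain.

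We claim that $D(v)$ determines $H(v)$. Suppose that $u,v\in B$ satisfy $D(u)=D(v)=D$ and $H(u)\ne H(v)$. By the chain property we may assume $H(v)\subsetneq H(u)$. Then $\mathit{end}$ fails at $v$. Let $v'$ be a successor of $v$. The sets $H(v)$ and $H(u)$ have the same colour, so $H(v')$ is disjoint from $H(u)$ by (c). Now compare
$$D\cup H(u)\qquad\text{and}\qquad D(v')\cup H(v')=D\cup H(v)\cup H(v').$$
The nonempty set $H(u)\setminus H(v)$ lies in the first and misses the second. The nonempty set $H(v')$ lies in the second and misses the first. This contradicts the chain property and proves the claim.

By the claim, (b), and (c), the set $D(v)$ also determines whether $\mathit{end}$ holds, and it determines $D(v')$ for every successor $v'$. The component $B$ contains a world satisfying $\mathit{init}$, and there $D=\emptyset$. Along every path from this world, $D$ grows by the same nonempty sets $C_1,C_2,\dots$. This continues until $\mathit{end}$ holds, with $H=C_\ell$, and then $D$ returns to $\emptyset$. Every world of $B$ lies on such a path. ∎

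**Lemma 8.** *The $\mu_1\mathrm{CTL}$-formula $\varphi_M(w,z)$ is computable in polynomial time from $M$, $w$, and $z$. Its size is $O(|z|)$ and its vertex integrity is $O(\sqrt{|w|})$, with constants depending only on $M$. If $M$ decides $L$, then the following hold.*

1. *If $z\in L$, then $\varphi_M(w,z)$ is satisfiable.*
2. *If $\varphi_M(w,z)$ is satisfiable, then $L$ contains a word $z'$ with prefix $w$ such that $|z'|_\sigma\le|z|_\sigma$ for all $\sigma\in\Sigma$.*

*Proof.* The time and size bounds can be read off Fig. 2.

For the vertex integrity, assign to gadget $i$ its propositions and the unmerged nodes of $\mathit{move}_i\land\mathit{tape}_i\land\mathit{input}_i$ and of the $i$-th conjunct of $\mathit{chain}$. These are $O(1)$ elements. Delete the global propositions, the variable $X$, and all nodes that belong neither to a gadget nor to $\mathit{prefix}_1$. These $O(1)$ deletions separate the gadgets from each other and from $\mathit{prefix}_1$. Deleting every $\lceil\sqrt{|w|}\rceil$-th $\mathsf{AX}$-node of $\mathit{prefix}_1$ cuts it into pieces of size $O(\sqrt{|w|})$.

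(1) Take as worlds the accepting configurations that are reachable from $(q_0,z,1)$ through accepting configurations. Connect each non-halting one to its accepting successors, and each one in state $q_{\rm acc}$ to the initial configuration. At the world $(q,y,j)$, make exactly the following propositions true:

- $q$, $r_{y_j}$, and $h_j$;
- all $t_i^{y_i}$, all $d_i$ with $i<j$, and all $o_i$ with $i$ odd;
- $o$ if $j$ is odd, $\mathit{end}$ if $j=N$, and $\mathit{init}$ if the configuration is the initial one.

The sets $D(v)$ are initial segments of $[N]$, so $\mathit{chain}$ holds by Lemma 6. Every path reaches $q_{\rm acc}$ on the last cell and then restarts, so $\mathsf{EF}\,\mathit{init}$ holds everywhere. The first $|w|<N$ steps from the initial configuration read $w$, which gives $\mathit{prefix}_1$. The remaining conjuncts restate the moves of $M$, and they impose no condition on the next state or tape at a restart.

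(2) Take $B$ and $C_1,\dots,C_\ell$ from Lemma 7. Let $v_1,v_2,\dots$ be a path in $B$ starting at a world that satisfies $\mathit{init}$. Then $v_j$ has position $j$ for $j\le\ell$.

Let $i\in C_j$. At $v_1,\dots,v_{j-1}$ the propositions $h_i$ and $\mathit{end}$ are false, and hence so is $q_{\rm acc}$. Therefore $t_i^{z_i}$ persists from $v_1$ to $v_j$, where it forces $r_{z_i}$. Only one $r_\sigma$ holds at $v_j$, so $z_i$ is the same letter $z'_j$ for all $i\in C_j$.

Put $z'=z'_1\cdots z'_\ell$. The sets $C_j$ are disjoint and nonempty, so $|z'|_\sigma\le|z|_\sigma$ for all $\sigma$. By $\mathit{prefix}_1$ we have $\ell>|w|$, and $w$ is a prefix of $z'$.

Say that $v\in B$ *represents* a configuration $(q,y,j)$ with $y\in\Gamma^\ell$ if $v$ has position $j$, satisfies $q$, and satisfies $t_i^{y_m}$ for all $m\in[\ell]$ and $i\in C_m$. The world $v_1$ represents $(q_0,z',1)$.

Suppose that $v$ represents a non-halting configuration. By Lemma 7 and the formulas $\mathit{tape}_i$, every successor of $v$ carries the correctly updated position and tape. By $\mathit{control}$, at least one successor configuration is represented if the state is existential, and both are represented if it is universal. No configuration in state $q_{\rm rej}$ is represented.

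The computation tree of $M$ on $z'$ is finite. By induction from its leaves, every represented configuration in it is accepting. Thus $z'\in L$. ∎

A model can thus lose input letters but cannot gain any. This still lets us pass a number $a$ to the machine reliably. We supply $a$ copies of one letter and $m-a$ copies of another, and the machine checks that the total is $m$. Only the description of $m$ contributes to the vertex integrity, and $m$ can have busy beaver size. The number $a$ will be the program against which we diagonalize.

**Lemma 9.** *There is an $\varepsilon>0$ such that the following holds for all sufficiently large $k$. Let $P$ be a program of length at most $\mathrm{BB}(k)$ that decides satisfiability of the $\mu_1\mathrm{CTL}$-formulas of vertex integrity at most $k$. Then $P$ takes more than $2^{\varepsilon|\varphi|}$ steps on infinitely many unsatisfiable formulas $\varphi$ of this class.*

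*Proof.* For $a\ge1$, let $P_a$ be the program obtained by removing the leading $1$ from the binary expansion of $a$. Let $\Sigma=\{0,1,\alpha,\beta,\gamma\}$. For a rotating machine $M$ over $\Sigma$, given by its table, and a program $U$, let $\langle M,U\rangle\in\{0,1\}^+$ be a standard encoding of length $O(|M|+|U|)$.

Define $L$ as the set of words
$$z=w\,\alpha^a\beta^b\gamma^c\qquad\text{with } w=\langle M,U\rangle\text{ and }a,b,c\ge1$$
that satisfy the following two conditions.

- **(i)** There is a $t$ such that $a+b=2^{t+1}$ and $U$ halts on the empty input after exactly $t$ steps.
- **(ii)** $P_a$ rejects the formula $\varphi_M(w,z)$ within $2^c$ steps.

The definition is not circular, since $M$ is read from the input. Both conditions can be checked in time $2^{O(|z|)}$, so $L\in\mathrm E$. From now on, let $M$ be a fixed rotating machine that decides $L$. By Lemma 8 there is a constant $C$ with $|\varphi_M(w,z)|\le C|z|$. Put $\varepsilon=1/(2C)$.

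Given $k$, choose a program $U$ of length at most $k$ that halts after exactly $\mathrm{BB}(k)$ steps. Put $w=\langle M,U\rangle$ and $m=2^{\mathrm{BB}(k)+1}$. Since $|P|\le\mathrm{BB}(k)$, we have $P=P_a$ for some $1\le a<m$. For $c\ge1$ let
$$z^{(c)}=w\,\alpha^a\beta^{m-a}\gamma^c\qquad\text{and}\qquad\psi_c=\varphi_M(w,z^{(c)}).$$
As $|w|=O(k)$, all $\psi_c$ have vertex integrity $O(\sqrt k)$. This is at most $k$ once $k$ exceeds a bound depending only on $M$. So $P$ answers correctly on every $\psi_c$. Each $z^{(c)}$ satisfies (i), and therefore
$$z^{(c)}\in L\iff P\text{ rejects }\psi_c\text{ within }2^c\text{ steps}.\tag{$*$}$$

First, no $z^{(c)}$ belongs to $L$. Otherwise $\psi_c$ would be satisfiable by Lemma 8(1) and rejected by $P$ by $(*)$.

Second, no $\psi_c$ is satisfiable. Otherwise Lemma 8(2) gives a word $z'\in L$ that begins with $w$ and contains no letter more often than $z^{(c)}$ does. Then $z'=w\,\alpha^{a'}\beta^{b'}\gamma^{c'}$ with $a'\le a$ and $b'\le m-a$. Condition (i) requires $a'+b'=m$, so $a'=a$ and $b'=m-a$. Thus $z'=z^{(c')}\in L$, which we have just excluded.

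So $P$ rejects every $\psi_c$, and by $(*)$ it needs more than $2^c$ steps to do so. For $c\ge|w|+m$ we have $|\psi_c|\le2Cc$, and hence $2^c\ge2^{\varepsilon|\psi_c|}$. ∎

**Corollary 10.** *For each $k$, let $\theta_k$ be an MSO sentence that defines satisfiability on the $\mu_1\mathrm{CTL}$-formulas of vertex integrity at most $k$. Then $\theta_k$ has $\Omega(\mathrm{BB}(k))$ bits, and the family $(\theta_k)$ computes the halting problem.*

*Proof.* Hard-wire $\theta_k$ into the algorithm of Courcelle's theorem. This gives a program of length at most $C'|\theta_k|$, for a constant $C'$, that decides satisfiability on the class in polynomial time. By Lemma 9, $C'|\theta_k|>\mathrm{BB}(k)$ for all large $k$. Both claims follow. ∎

## 4 Conclusion

We have shown that the uniformity hypothesis of the generalized Courcelle theorem is needed even for a temporal satisfiability problem in EXPTIME. For CTL with fixed points and unbounded fan-in, parameterized by treedepth or vertex integrity, defining families of MSO formulas exist. The least Turing degree of such a family is exactly that of the halting problem. Each slice has a linear time algorithm, but the length of every subexponential algorithm grows at least like the busy beaver function.

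The problem also escapes the alternative between FPT and W[1]-hardness found in [18, 19]. It is provably not in FPT. If it were W[1]-hard, then Clique would be non-uniformly FPT, contrary to the non-uniform version of the exponential time hypothesis [6]. Under that hypothesis, no W[1]-hardness proof could have revealed its intractability.

The lower bound depends on the single binder in $\mathit{chain}$, whose variable occurs under $\mathsf{AG}$. This nests a greatest fixed point inside a least one. Our construction therefore gives no lower bound for pure CTL, for the alternation-free μ-calculus, or for CTL\*. Whether the last two admit uniform algorithms under treedepth is a natural next question. Another is the exact growth of the shortest defining formulas, for which Theorem 1 gives only a lower bound and computability relative to the halting problem.
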